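# How Many Entries Must Be Read for Robust Subspace Recovery in High Dimensional Data Matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many entries of an $N_1\times N_2$ matrix must be read to recover an $r$-dimensional subspace in the presence of outlying columns. Rahmani and Atia gave two randomized designs for this task. One reads $O(r\mu_v\log r)$ entire columns, where $\mu_v$ is the row space coherence. The other reads little more than $r$ columns, but assumes Gaussian outliers. We prove that if the outliers are only linearly independent and form a fraction $\rho$ of the data, the optimal number of entries is asymptotic to
$$rN_1\Big(2+\frac{\mu_v\rho\log r}{w+1}\Big).$$
Here $w=1$ if $N_2\ll N_1$, and $w=\lceil\nu\rceil+1$ if $N_2=N_1^{\nu+o(1)}\gg N_1$. The lower bound holds for all adaptive algorithms, and a new algorithm attains it, leading constants included. Thus the Gaussian assumption cannot be replaced by independence, and the cost falls in discrete steps as the number of data points grows. Nearly matching bounds are also proved for sparse outliers.

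**Index Terms:** Robust PCA, Subspace Recovery, Column/Row Sampling, Adaptive Sampling, Lower Bounds

## I. Introduction

Principal Component Analysis (PCA) fits a low-dimensional subspace to the columns of a data matrix. A few outlying columns can move the fit arbitrarily far, and robust PCA seeks the subspace of the remaining columns. We use the model of Rahmani and Atia [1].

**Data Model 1.** The matrix $\mathbf D=\mathbf L+\mathbf C\in\mathbb R^{N_1\times N_2}$ satisfies the following conditions.

1. $\mathbf L$ has rank $r$ and column space $\mathcal U$.
2. Each column $j$ is an inlier ($\mathbf C_j=0$) or an outlier ($\mathbf L_j=0$ and $\mathbf C_j\notin\mathcal U$). There are at most $\rho N_2$ outliers.
3. Orthonormal bases $\mathbf U,\mathbf V$ of the column and row spaces of $\mathbf L$ have leverage scores $\|\mathbf U^T\mathbf e_i\|_2^2\le r\mu_u/N_1$ and $\|\mathbf V^T\mathbf e_j\|_2^2\le r\mu_v/N_2$.

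The Random Embedding Design (RED) of [1] samples $m_1$ columns and embeds them in $m_2$ dimensions. The Random Row-sampling Design (RRD) keeps $m_2$ of their rows instead. Both use the sketch to select $r$ inliers spanning $\mathcal U$.

The two sketches have comparable sizes, but the designs access very different amounts of data. RED reads all $m_1N_1$ entries of the sampled columns. RRD reads only the sketch and the $r$ selected columns, which is essentially the number of parameters of $\mathcal U$. However, RRD is guaranteed only for Gaussian outliers. We ask how much of its saving is available under the deterministic assumptions that suffice for RED.

### A. Notation and definitions

Logarithms are natural. We set
$$b=r\mu_v,\qquad \theta=r\mu_v\rho .$$
We take $b$ to be an integer, $\rho>0$ and $\mu_u\ge2$. We also assume $\mu_v(1-\rho)\ge1$. This is necessary for $\rho N_2$ outliers to be possible, since the leverage scores of the inliers sum to $r$.

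The *sparse outlier model* is Data Model 1 with $\theta<1$. The *independent outlier model* allows any $\theta$ and adds the following assumption of [1].

**Assumption 1.** Any $q$ or fewer outliers are linearly independent modulo $\mathcal U$.

An algorithm knows the parameters, reads entries of $\mathbf D$ adaptively, and outputs a subspace. It may use randomness and unlimited computation. We fix $r,\mu_u,\mu_v,\rho,q$ and let $N_1$ and $N_2=N_2(N_1)$ tend to infinity.

**Definition 1.** The *error* and the *reading cost* of an algorithm are
$$\limsup_{N_1\to\infty}\ \sup_{\mathbf L,\mathbf C}\ \mathbb P(\text{output}\ne\mathcal U),\qquad \Gamma=\limsup_{N_1\to\infty}\ \sup_{\mathbf L,\mathbf C}\ \frac{\mathbb E[\text{entries read}]}{N_1},$$
where the suprema range over the model. Thus $\Gamma$ is measured in columns.

**Definition 2.** Suppose $\log N_2/\log N_1\to\nu<\infty$. The *shape index* is
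$$w=\begin{cases}1,& N_2/N_1\to0,\\ \lceil\nu\rceil+1,& N_2/N_1\to\infty.\end{cases}$$

We write $o_N(\cdot)$ for the limit $N_1\to\infty$. From here on, $o(\cdot)$ refers to the subsequent limit $\min(r,\theta)\to\infty$. It may depend on $\nu$ and $w$, and is uniform in the other parameters. For a set $H$ of rows, $\mathbb R^H$ is the space of vectors supported on $H$.

### B. Summary of contributions

1. For independent outliers, every algorithm with vanishing error has reading cost at least $(1-o(1))\big(2r+\theta\log r/(w+1)\big)$.
2. A new algorithm attains this bound, with a smaller $q$ than [1] requires.
3. For sparse outliers and error $\delta$, the optimal cost is about $r\log(1/\delta)/\log(1/\theta)$ when $\theta$ and $\delta$ are small.

**Table I. Reading cost. The earlier upper bounds are from [1].**

| Outlier model | Earlier bounds | This paper |
|---|---|---|
| Gaussian | $r$ | – |
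| Independent, $N_2\ll N_1$ | $r$ to $O(r\mu_v\log r)$ | $2r+\frac12\theta\log r$ |
| Independent, $N_2\gg N_1$ | $r$ to $O(r\mu_v\log r)$ | $2r+\frac{1}{\lceil\nu\rceil+2}\theta\log r$ |
| Sparse | $r$ to $O(r\mu_v\log\frac r\delta)$ | $\approx r\log\frac1\delta\big/\log\frac1\theta$ |

## II. Related Work

### A. Robust PCA

Outlier Pursuit [2] handles sparse outliers by convex programming. Chen et al. [3] extend it to passively sampled entries and prove limits for that form of sampling. Hardt and Moitra [4] identify inliers through linear dependencies among sampled columns. The same principle underlies Algorithm 1 of [1], which accepts a column if it lies in the span of the others. We use this test as well.

### B. Randomized and adaptive approaches

Li and Haupt locate outliers from random embeddings [5] and from sampled rows [6]. The latter result assumes that each outlier remains an outlier on every sufficiently large set of rows.

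Krishnamurthy and Singh [7] complete a matrix without outliers by probing each column on a few rows and reading it fully only if it appears new. Balcan and Zhang [8] extend this to outliers drawn from a non-degenerate distribution. The first batch of our Algorithm 1 is essentially their procedure.

The lower bounds in [3], [7], [8] concern completion of the matrix. For recovery of $\mathcal U$ alone by arbitrary adaptive sampling, we know of no earlier lower bound beyond the parameter count $r(N_1-r)$.

Several of our steps adapt known arguments. Lemma 6 is a change of measure of the kind used in adaptive support recovery [9], [10]. Lemmas 9 and 12 use the sampling arguments of [11], [12]. The extremal problem behind Lemmas 4 and 11 is that of Brown, Erdős and Sós [13], which also arises for combinatorial batch codes [14].

## III. Proposed Approach

This section presents the algorithms and the main theorems. Sections IV and V give the steps of the analysis, and all proofs are in the appendix.

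### A. The independent outlier model

**Theorem 1 (Necessary Condition).** *For every fixed $q$, an algorithm with error at most $\delta$ in the independent outlier model has*
$$\Gamma\ge(1-\delta-o(1))\Big(2r+\frac{\theta\log r}{w+1}\Big).$$

*Insight:* An outlier may agree with an apparent cluster in all but a few entries. Assumption 1 limits how few, because too many very sparse perturbations contain a small dependent set. The smallest number available to a typical outlier is $w$, and finding one of $w$ hidden entries takes $N_1/(w+1)$ reads. About $\theta\log r$ outliers must be rejected before the last direction of $\mathcal U$ is found. In addition, almost every entry of a basis must be read twice, since a single reading could be corrupted.

The matching algorithm scans many columns simultaneously and abandons each as soon as it fails the span test. Let
$$\Delta=2\big\lceil\sqrt{\log r}\,\big\rceil,\quad m=\Delta b,\quad \lambda=(1+e\Delta)e^{-\Delta},\quad J=\Big\lceil\frac{\log r+\Delta}{\log(1/\lambda)}\Big\rceil .$$
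Then $J\Delta=(1+o(1))\log r$ and $r\lambda^J\le e^{-\Delta}$.

> **Algorithm 1: Subspace recovery with early rejection**
>
> **1. Data sketching.** Draw a set $R_0$ of $\lceil\sqrt{N_1}\rceil$ rows and $J$ batches of $m$ columns, uniformly with replacement. Read these columns on $R_0$. Set $\mathcal Z=\{0\}$. When its turn comes, a column is *dismissed* if it agrees on $R_0$ with a vector of the current $\mathcal Z$.
>
> **2. First batch.** Take the columns one at a time. If a column is not dismissed, read it fully. Then reset $\mathcal Z$ to the span of those fully read columns that lie in the span of the other fully read columns.
>
> **3. Each later batch.**
>
> 3.1 Declare active all columns that are not dismissed.
>
> 3.2 Visit all rows in a fresh random order, reading the entries of the active columns. After each row, deactivate every column that is outside the span of $\mathcal Z$ and the other active columns, when restricted to $R_0$ and the visited rows.
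>
> 3.3 Add the surviving columns to $\mathcal Z$.
>
> **Output:** $\mathcal Z$. Stop early if $\sqrt r\,(r+\theta\log r)N_1$ entries have been read.

**Theorem 2 (Sufficient Condition, Algorithm 1).** *If Data Model 1 and Assumption 1 hold with $q\ge\theta\log r$, then Algorithm 1 has error $o(1)$ and*
$$\Gamma\le(1+o(1))\Big(2r+\frac{\theta\log r}{w+1}\Big).$$

**Remark 1.** With $\rho N_2$ outliers, Theorem 1 of [1] requires $q\ge40\,\theta\log(4r/\delta)$, so both results apply under its independence hypothesis. The coefficient of $\theta\log r$ is $1/2$ for $\nu<1$, $1/4$ for $1<\nu\le2$, $1/5$ for $2<\nu\le3$, and so on.

### B. The sparse outlier model

Here outliers may be dependent, so a dependency no longer certifies an inlier. Instead, we read several candidate bases and settle their disagreements on a few rows.

> **Algorithm 2: Subspace recovery from $t$ candidate bases**
>
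> **1. Data sketching.** Draw $R_0$ as above and $n_0=\lceil\min(N_1,N_2)^{1/4}\rceil$ columns with replacement. Read them on $R_0$. For a small fixed $\eta>0$, let $\beta=\lceil(1-\eta)n_0/b\rceil$. For $R\supseteq R_0$, call an $r$-dimensional subspace of $\mathbb R^R$ *rich* if the sample, restricted to $R$, contains $\beta$ disjoint bases of it.
>
> **2. Candidates.** Find a rich subspace on $R_0$ and $\beta$ disjoint bases of it. Choose $t$ of these bases independently and uniformly, and read their columns fully.
>
> **3. Selection.** For each pair of distinct candidate spans, add to $R_0$ one row that makes their restrictions distinct. Read the sample on the resulting set $R$.
>
> **Output:** The candidate whose restriction to $R$ is rich.

**Theorem 3 (Sparse Outliers).** *Let $\theta<1$ and $0<\delta<1/2$. If $\theta^t<\delta$ and $\eta$ is small enough, Algorithm 2 has error at most $\delta$ and $\Gamma\le rt$. Conversely, if $\mu_v\ge2$, every algorithm with error at most $\delta$ has*
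$$\Gamma\ge(1-\delta)(r-1)\,\frac{\log\big((1-\delta)/\delta\big)}{\log(1+1/\theta)} .$$

**Remark 2.** Theorems 3 and 4 of [1] require $\theta<1/80$. In this range, the ratio of our two bounds tends to a number below $1.003$ as $r\to\infty$ and $\delta\to0$.

## IV. Analysis of the Lower Bound

### A. The hard data matrix

Fix $\epsilon\in(0,1/10)$. Let $B=N_2/b$ and $\tau=\min(r,\theta)$, and put
$$p=\epsilon\tau/r,\quad s=\lfloor\epsilon^2\tau\rfloor,\quad n=\lfloor\epsilon(1-4\epsilon)\theta\rfloor,\quad r'=r-s-1 .$$
We take $\tau$ large in terms of $\epsilon$ and $w$. The columns are divided into groups.

- The *checking block* has $r'$ groups of $\lceil(1+2p)B\rceil$ columns. Each column is an outlier independently with probability $p$.
- The *search block* has $n$ groups of $\lceil(1+\epsilon)B/\epsilon\rceil$ columns. A set $T$ of $s$ groups is chosen uniformly. In these groups, each column is an inlier independently with probability $\epsilon$. All other columns of the block are outliers.
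- The remaining columns form one group of inliers.

Each group $g$ has a vector $\mathbf x_g$, and each column $j$ has a vector $\mathbf z_j$. All their entries are independent and uniform on $[-1.1,-1]\cup[1,1.1]$.

Each column $j$, whether inlier or outlier, also has a set $A_j$ of $w$ rows. For $w\ge2$ these sets are independent and uniform. For $w=1$ they are given by a uniformly random injection from columns to rows.

An inlier of group $g$ equals $\mathbf x_g$. An outlier $j$ of group $g$ equals $\mathbf z_j$ on $A_j$ and $\mathbf x_g$ elsewhere. Let $\mathcal U$ be the span of the vectors of the checking groups, the groups in $T$, and the last group.

Given all other variables, $A_j$ is a uniform $w$-subset of a set $\Omega_j$ of $(1-o_N(1))N_1$ rows. This set contains all rows if $w\ge2$, and the rows unused by other columns if $w=1$.

**Lemma 4.** *With probability $1-o_N(1)$, this matrix satisfies Data Model 1 and Assumption 1 with subspace $\mathcal U$.*

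Run any algorithm on this matrix, and let $\mathcal S$ be the event that it outputs $\mathcal U$. Let $Q_s$ and $Q_c$ count the entries read in the search and checking blocks.

### B. The search block

An outlier $j$ is *exposed* if one of its entries in $A_j$ is read. Let $F$ count the exposed outliers in the search block.

**Lemma 5.** $\mathbb EQ_s\ge(1-o_N(1))\dfrac{N_1}{w+1}\,\mathbb EF$.

**Lemma 6.** $\mathbb EF\ge\big(\mathbb P(\mathcal S)-s^{-\epsilon}\big)f$, *where* $f=\dfrac{(1-\epsilon)(n-s)\log s}{\log(1/(1-\epsilon))}$.

### C. The checking block

**Lemma 7.** *For large $\tau$, and then large $N_1$, we have $\mathbb EQ_c\ge(\mathbb P(\mathcal S)-O(\epsilon))\,2rN_1$. The implied constant depends only on $w$.*

## V. Analysis of Algorithm 1

The early stop is ignored until the proof of Theorem 2.

### A. Sampling the inliers

**Lemma 8.** *Suppose all column leverage scores of a matrix are at most $1/\beta$. Then any subspace of codimension $k$ in its column space misses at least $k\beta$ columns.*

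Set $\mathcal Z_0=\{0\}$. Call an inlier of batch $t$ *confirmed* if it lies in the span of $\mathcal Z_{t-1}$ and the other inliers of that batch. Let $\mathcal Z_t$ be the span of $\mathcal Z_{t-1}$ and these confirmed inliers.

**Lemma 9.** *We have $\mathbb P(\mathcal Z_J\neq\mathcal U)\le e^{-\Delta}$. The expected number of inliers in batches $2,\dots,J$ that lie outside $\mathcal Z_1$ is $o(r)$.*

Let $\mathcal G$ be the event that restriction to $R_0$ is injective on $\mathcal U$, no column is drawn twice, and each batch has at most $q$ outliers.

**Lemma 10.** *For $\theta\ge1$ and large $r$, $\mathbb P(\mathcal G)\ge1-1/r-o_N(1)$. On $\mathcal G$, the algorithm has $\mathcal Z=\mathcal Z_t$ after batch $t$, and it fully reads at most $2r$ inliers of the first batch.*

### B. Rejecting the outliers

The next lemma is where the number of data points enters the upper bound.

**Lemma 11.** *There is $\gamma>0$, depending only on $\nu$ and $w$, with the following property. If $\mathcal W\supseteq\mathcal U$ and $\dim(\mathcal W/\mathcal U)+1\le\gamma q$, then only $o_N(N_2)$ outliers are within Hamming distance $w-1$ of $\mathcal W$. The bound is uniform in $\mathcal W$ and $\mathbf D$.*

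**Lemma 12.** *Let $Q_o$ count the entries of outliers read in Step 3.2. Then*
$$\mathbb E[Q_o1_{\mathcal G}]\le(1+o(1))\frac{\theta\log r}{w+1}N_1+o_N(N_1).$$

## VI. RED versus RRD Revisited

RED has reading cost $m_1=O(r\mu_v\log r)$ at fixed confidence. By Theorem 1, when $\rho$ and $w$ are constants, no adaptive algorithm improves on this by more than a constant factor. When $\mu_v\rho\log r\to0$, Theorem 2 reduces the cost to $(2+o(1))r$.

RRD has reading cost $r$ for Gaussian outliers. Under Assumption 1 alone, consider any design that reads an $m_2\times m_1$ submatrix and then $r$ columns, with error at most $1/4$. For large $r$ and $\theta$, Theorem 1 gives
$$\limsup_{N_1\to\infty}\frac{m_1m_2}{N_1}=\Omega\Big(r+\frac{\theta\log r}{w}\Big).$$
With $m_1=O(r\mu_v\log r)$, the design must therefore keep an $\Omega(\rho/w)$ fraction of all rows, even if $\mu_u=2$. Theorem 3 likewise rules out cost $r$ for arbitrary sparse outliers when $\delta$ is small and $r\ge2$.

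All results concern noiseless data. The constant is not determined when $N_2$ and $N_1$ have the same order. In that case the proof of Theorem 1 applies with $w=2$ and that of Theorem 2 with $w=1$, so the coefficient of $\theta\log r$ lies between $1/3$ and $1/2$.

## VII. Appendix

In Lemmas 5–7, the random seed of the algorithm is included among the underlying variables. We may assume that no entry is read twice.

**Proof of Lemma 4**

Since $\mu_v(1-\rho)\ge1$ and $\rho N_2=\theta B$, we have $N_2\ge(r+\theta)B$. Up to rounding, the checking block has at most $r'B+2\epsilon\theta B$ columns and the search block at most $(1-3\epsilon)\theta B$. Hence at least $B$ columns remain for the last group.

Both $(1-p)(1+2p)$ and $1+\epsilon$ exceed one. By the law of large numbers, with probability $1-o_N(1)$ each of the $r$ groups defining $\mathcal U$ has at least $B$ inliers. There are then at most $(1-\epsilon+o_N(1))\theta B\le\rho N_2$ outliers.

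The row space of $\mathbf L$ is spanned by the indicators of these $r$ inlier sets, so its leverage scores are at most $1/B=r\mu_v/N_2$. The Gram matrix of the group vectors, divided by $N_1$, tends to $\sigma^2\mathbf I$ with $\sigma\ge1$. Thus the leverage scores of $\mathcal U$ are at most $(1.21+o_N(1))r/N_1$.

It remains to check Assumption 1. For $w\ge2$, the probability that some $k\le q$ of the sets $A_j$ cover fewer than $k$ rows is at most
$$\sum_{k\le q}N_2^kN_1^{k-1}(q/N_1)^{wk}\le N_1^{-1+o_N(1)},$$
because $\nu\le w-1$. For $w=1$ this event is impossible.

Outside this event, Hall's theorem gives distinct representatives for any $q$ of the sets. Given the group vectors, the perturbations $\mathbf D_j-\mathbf x_g$ of the outliers have independent continuous entries on $A_j$. Hence any $q$ of them are almost surely linearly independent, and a nontrivial combination of them has between $1$ and $qw$ nonzero entries.

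In contrast, almost surely every nonzero combination of the group vectors has fewer zero entries than there are groups. For large $N_1$, any $q$ outliers are therefore independent modulo the span of all group vectors, which contains $\mathcal U$. ∎

**Proof of Lemma 5**

Consider an outlier $j$ of group $g$, and fix all variables except $A_j$. List in order the $\ell$ rows of $\Omega_j$ that would be read in column $j$ if that column equaled $\mathbf x_g$. Extend the list to an ordering of $\Omega_j$, and let $X$ be the first position that belongs to $A_j$.

The actual run follows this hypothetical run until $j$ is exposed. So $j$ is exposed exactly when $X\le\ell$, and at least $\min(X,\ell)$ of its entries are read.

The minimum of a uniform $w$-subset of $\{1,\dots,W\}$ has mean $(W+1)/(w+1)$. With $W=|\Omega_j|$, this gives
$$\mathbb E\min(X,\ell)=\frac{W+1}{w+1}-\mathbb P(X>\ell)\frac{W-\ell+1}{w+1}\ge\frac{W+1}{w+1}\,\mathbb P(X\le\ell).$$
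Take expectations and sum over the search block. ∎

**Proof of Lemma 6**

Let $\mathbb P_T$ denote the law for a given set $T$, whose size may now be arbitrary. Let $\hat T$ be the set of search groups whose vectors lie in the output. On $\mathcal S$, we have $\hat T=T$ almost surely.

Take $|T|=s$ and $g\notin T$, and let $F_g$ count the exposed columns of $g$. A sample of $\mathbb P_{T\cup\{g\}}$ is obtained from a sample of $\mathbb P_T$ by turning each column of $g$ into an inlier independently with probability $\epsilon$. If no exposed column is turned, the run is unchanged. Thus
$$\mathbb P_{T\cup\{g\}}(\hat T=T)\ge\mathbb E_T\big[1_{\mathcal S}(1-\epsilon)^{F_g}\big].$$

Average over all pairs $(T,g)$. Each set of size $s+1$ arises from $s+1$ pairs, and their events on the left are disjoint. By convexity,
$$\frac1{s+1}\ge\mathbb E\Big[\frac{1_{\mathcal S}}{n-s}\sum_{g\notin T}(1-\epsilon)^{F_g}\Big]\ge\mathbb E\big[1_{\mathcal S}(1-\epsilon)^{F/(n-s)}\big].$$
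The last expression is at least $s^{-(1-\epsilon)}\,\mathbb P(\mathcal S,\,F\le f)$. Hence $\mathbb P(F>f)\ge\mathbb P(\mathcal S)-s^{-\epsilon}$. ∎

**Proof of Lemma 7**

A *cell* $(g,i)$ consists of the entries of a checking group $g$ in row $i$. We discard the null event that some nonzero combination of group vectors has at most $2w$ nonzero entries, or that some $\mathbf z_j(i)$ equals some $\mathbf x_g(i)$.

*Step 1: on $\mathcal S$, every cell is almost surely read.* Fix all variables except $\mathbf x_g(i)$. If the cell is not read, the run does not depend on this variable. At most one of its values can give success, since two such values would put $\mathbf e_i$ in $\mathcal U$. The variable is continuous, which proves the claim.

*Step 2: few reads fall in outliers.* Let $Q'$ count the reads in outliers of the checking block. For a column $j$, fix everything except its status and $A_j$. Suppose $\ell$ of its entries are read when it is an inlier.

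When it is an outlier, the run is the same unless $A_j$ meets those $\ell$ rows. This has probability at most $2w\ell/N_1$, so at most $(1+2w)\ell$ of its entries are read on average. Therefore
$$\mathbb EQ'\le\frac{p(1+2w)}{1-p}\,\mathbb EQ_c=O(\epsilon)\,\mathbb EQ_c.\tag{1}$$

*Step 3: few cells are read only once, in an inlier.* For an inlier $j$ of group $g$, let $V_j$ be the set of rows in which $j$ is the only column of $g$ that is read. Let $V_g$ be the disjoint union of these sets, and put $v_g=|V_g|/N_1$. Define the event
$$E_j=\mathcal S\cap\{j\text{ is an inlier},\ A_j\subseteq V_g,\ A_j\cap V_j\ne\emptyset\}.$$

When $j$ is an inlier, the run does not depend on $A_j$, so we may average over $A_j$ with the run fixed. If $w\ge2$, every $w$-subset of $V_g$ meets some $V_j$. On $\mathcal S$, the resulting probabilities therefore sum, over the inliers of $g$, to at least $\binom{|V_g|}{w}/\binom{N_1}{w}$. If $w=1$, they sum to at least $(|V_g|-N_2)/N_1$. In both cases,
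$$\sum_j\mathbb P(E_j)\ge\mathbb E\Big[1_{\mathcal S}\sum_gv_g^w\Big]-o_N(1).\tag{2}$$

Now transform an outcome in $E_j$. Make $j$ an outlier, and exchange $\mathbf x_g(i)$ with $\mathbf z_j(i)$ for each $i\in I=A_j\cap V_j$. In the rows of $I$, column $j$ keeps its values and no other column of $g$ is read. In the rows of $A_j\setminus I$, column $j$ is not read. So the run and its output are unchanged. For fixed $j$ and $I$, the transformation multiplies probabilities by $p/(1-p)$.

The transformed outcome determines $j$ and $I$. Indeed, $g$ is the only checking group whose vector is now outside the output. The original $\mathbf x_g$ is the unique vector of the output within Hamming distance $w$ of the new one. This determines $I$, and $j$ is the column of $g$ read in those rows.

The images are therefore disjoint, so $\sum_j\mathbb P(E_j)\le1/p$. By (2) and Jensen's inequality,
$$\mathbb E\Big[1_{\mathcal S}\sum_gv_g\Big]\le r'(pr')^{-1/w}+o_N(1)\le\epsilon r,\tag{3}$$
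since $pr'\ge\epsilon\tau/2$ is large.

At most $Q'+N_1\sum_gv_g$ cells are read exactly once. By Step 1, on $\mathcal S$,
$$Q_c\ge2r'N_1-Q'-N_1\sum_gv_g .$$
Combining this with (1), (3) and $r'\ge(1-\epsilon)r$ proves the lemma. ∎

**Proof of Lemma 8**

Let $\mathbf M$ be the matrix and $\mathcal Z$ the subspace. Consider the vectors $\mathbf M^T\mathbf y$ with $\mathbf y$ in the column space and orthogonal to $\mathcal Z$. They form a $k$-dimensional subspace of the row space, supported on the columns outside $\mathcal Z$. Its orthogonal projector has trace $k$ and diagonal entries at most $1/\beta$. ∎

**Proof of Lemma 9**

Condition on $\mathcal Z_{t-1}$, and let $k$ be its codimension in $\mathcal U$. Let $\phi(j)$ be the expected codimension after adding the inliers among the first $j$ columns of batch $t$. By Lemma 8, each draw multiplies the expected codimension by at most $1-1/b$. Hence $\phi(j)\le ke^{-j/b}$.

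The difference $\psi(j)=\phi(j-1)-\phi(j)$ is the probability that draw $j$ is an inlier outside the preceding span. It is non-increasing in $j$. Thus, for $j\ge b$,
$$\psi(j)\le\phi(j-b)/b\le ke^{1-j/b}/b.\tag{4}$$
By symmetry, the expected number of unconfirmed inliers is $m\psi(m)$. The expected codimension of $\mathcal Z_t$ is therefore at most $\phi(m)+m\psi(m)\le\lambda k$. It follows that $\mathbb P(\mathcal Z_J\ne\mathcal U)\le r\lambda^J\le e^{-\Delta}$.

Next, split the first batch into two halves. Suppose a vector is spanned by the inliers of each half. Equating the two representations shows that every column they use is confirmed, so the vector lies in $\mathcal Z_1$.

A fresh draw is thus an inlier outside $\mathcal Z_1$ with probability at most $2\psi(m/2)$, where $k=r$. By (4), the expected number of such draws is at most $2J\Delta re^{1-\Delta/2}=o(r)$. ∎

**Proof of Lemma 10**

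Lemma 8, applied to $\mathbf L^T$, shows that the rows in $R_0$ fail to span the row space with probability at most $r\exp(-\sqrt{N_1}/(r\mu_u))$. Repeated columns have probability $o_N(1)$. A batch has more than $q$ outliers with probability at most
$$(e\theta\Delta/q)^q\le(e\Delta/\log r)^{\log r}\le r^{-2}.$$
A union bound gives the claim about $\mathbb P(\mathcal G)$.

On $\mathcal G$, Assumption 1 implies that no outlier takes part in a linear relation among the columns of a batch and vectors of $\mathcal U$. So $\mathcal Z\subseteq\mathcal U$ throughout, and an inlier is dismissed exactly when it belongs to $\mathcal Z$.

In the first batch, $\mathcal Z$ only grows and stays inside $\mathcal Z_1$. An inlier outside the final $\mathcal Z$ was fully read and is outside the span of the other fully read columns. That span contains $\mathcal Z$, and hence all dismissed inliers. Such an inlier is not confirmed, so $\mathcal Z=\mathcal Z_1$.

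Each fully read inlier either raises the rank of the inliers read so far or raises $\dim\mathcal Z$. Each of these happens at most $r$ times.

In a later batch, a confirmed active inlier takes part in a relation modulo $\mathcal Z_{t-1}$ among confirmed active inliers. By induction over the rows, none of them is deactivated. Conversely, a column that survives the last row satisfies a relation on all rows, so it is a confirmed inlier. ∎

**Proof of Lemma 11**

Let $d=\dim(\mathcal W/\mathcal U)$. For each outlier in question, choose a set $A$ of exactly $w-1$ rows such that the outlier lies in $\mathcal W+\mathbb R^A$. By Assumption 1,
$$\text{if }k\le q\text{ of these sets cover }v\text{ rows, then }k\le d+v.\tag{5}$$

If $w\le2$, take $\gamma=1/2$. By (5), each set is chosen at most $d+1$ times. The number of outliers is at most $(d+1)N_1^{w-1}=o_N(N_2)$.

Let $w\ge3$. Since $\nu>w-2$, there is a positive integer $\ell$ with $w-2+1/\ell<\nu$. Take $\gamma=1/(2\ell w)$ and $t=d+w-1$. Split each set into its first $w-3$ rows and a remaining pair. For a fixed first part, the pairs form a multigraph on $N_1$ vertices.

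Any such multigraph with more than $2N_1^{1+1/\ell}$ edges has a cycle of length at most $2\ell$, where two parallel edges count as a cycle. Indeed, it has a subgraph of minimum degree above $2N_1^{1/\ell}$. Without such a cycle, a ball of radius $\ell$ in that subgraph would have more than $N_1$ vertices.

Suppose the multigraph has more than $2N_1^{1+1/\ell}+2\ell tN_1$ edges. We can then remove $tN_1$ edge-disjoint cycles of length at most $2\ell$, and $t$ of them share a vertex. Their union has $k\le2\ell t\le q$ edges and at most $k-t+1$ vertices. The corresponding sets cover at most
$$(w-3)+(k-t+1)=k-d-1$$
rows, contradicting (5). Summing over the first parts bounds the number of outliers by $N_1^{w-3}\big(2N_1^{1+1/\ell}+qN_1\big)=o_N(N_2)$. ∎

**Proof of Lemma 12**

Fix an $R_0$ on which restriction is injective on $\mathcal U$, and fix a position in a later batch. Let $\mathbf c$ be the column drawn there. Let $\mathcal Y$ be the span of $\mathcal U$ and the $k$ outliers in the other positions of the batch, so that $\mathbb Ek\le\theta\Delta$. On $\mathcal G$, the column $\mathbf c$ is deactivated once no vector of $\mathcal Y$ agrees with it on $R_0$ and the visited rows. We bound this time without conditioning on $\mathcal G$.

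Let $\mathcal Y_i$ be the subspace of $\mathcal Y$ that vanishes on $R_0$ and the first $i$ visited rows. Let $H_i$ be the union of the supports of its vectors. Since $\mathcal Y_0\cap\mathcal U=\{0\}$, we have $\dim\mathcal Y_0\le k$. The next row lowers the dimension with conditional probability at least $|H_i|/N_1$.

Put $i_0=\lceil N_1/\sqrt\Delta\rceil$ and $H=H_{i_0}$. The sets $H_i$ decrease, so $i_0\,\mathbb E|H|/N_1\le\mathbb Ek$. Hence
$$\mathbb E(k+|H|)\le2\theta\Delta^{3/2}=o(q).$$
By Markov's inequality, Lemma 11 applies to $\mathcal W=\mathcal Y+\mathbb R^H$ with probability $1-o(1)$. This space is independent of $\mathbf c$. The probability that $\mathbf c$ is an outlier within Hamming distance $w-1$ of $\mathcal W$ is therefore at most $o(1)\rho+o_N(1)$. We charge $N_1$ reads in that case.

Otherwise, suppose $\mathbf c$ is an outlier and some $\mathbf y\in\mathcal Y$ still agrees with it after $i_0$ rows. Then $\mathbf c-\mathbf y$ has at least $w$ nonzero entries outside $H$, all in unvisited rows. Every other agreeing vector differs from $\mathbf y$ by an element of $\mathcal Y_{i_0}$, so it equals $\mathbf y$ outside $H$.

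Visiting any one of those $w$ rows thus rules out all agreeing vectors. The remaining order is uniform, so the expected wait is at most $N_1/(w+1)$.

Each position therefore contributes at most
$$\rho N_1\Big(\frac1{w+1}+o(1)\Big)+o_N(N_1).$$
There are fewer than $Jm$ positions, and $Jm\rho=(1+o(1))\theta\log r$. ∎

**Proof of Theorem 1**

Assume $\Gamma<\infty$, and stop the algorithm after $(\Gamma+1)N_1/\epsilon$ reads. By Markov's inequality, this adds at most $\epsilon$ to its error. It also bounds the cost on matrices outside the model. By Lemma 4,
$$\mathbb P(\mathcal S)\ge1-\delta-\epsilon-o_N(1),\qquad\mathbb E(Q_s+Q_c)\le(\Gamma+o_N(1))N_1 .$$
For large $\tau$ we have $s^{-\epsilon}\le\epsilon$ and $f\ge(1-O(\epsilon))\theta\log\tau$. Lemmas 5–7 then give
$$\Gamma\ge(1-\delta-O(\epsilon))\Big(2r+\frac{\theta\log\tau}{w+1}\Big).$$

It remains to replace $\log\tau$ by $\log r$. If $\theta\ge r/\log r$, then $\theta\log(r/\tau)\le\theta\log\log r$. Otherwise $\theta\log(r/\tau)\le r\log\log r/\log r$, because $x\log(1/x)$ increases near zero. In both cases the difference is $o(r+\theta\log r)$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

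**Proof of Theorem 2**

Step 1 reads $o_N(N_1)$ entries. On $\mathcal G$, the other contributions to the expected cost, in units of $N_1$, are as follows.

- Inliers of the first batch contribute at most $2r$, by Lemma 10.
- Outliers of the first batch contribute at most $m\rho=\theta\Delta=o(\theta\log r)$.
- Later inliers contribute $o(r)$ by Lemma 9, since those in $\mathcal Z_1$ are dismissed.
- Later outliers contribute at most $(1+o(1))\theta\log r/(w+1)$, by Lemma 12.

Because of the early stop, the complement of $\mathcal G$ contributes at most $(r+\theta\log r)/\sqrt r+o_N(1)$. This proves the bound on $\Gamma$.

By Markov's inequality, the probability that $\mathcal G$ holds and the algorithm stops early is $O(r^{-1/2})$. Together with Lemmas 9 and 10, this shows that the error is $o(1)$. ∎

**Proof of Theorem 3**

*Upper bound.* We use Edmonds' theorem [15]: a finite family of vectors in $\mathcal U$ contains $\beta$ disjoint bases if and only if, for every $k$, each subspace of codimension $k$ misses at least $k\beta$ of the vectors.

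Let $\mathbf v_j=\mathbf V^T\mathbf e_j$. For a random column, $N_2\mathbf v_j\mathbf v_j^T$ has mean $\mathbf I$ and norm at most $b$. By the law of large numbers, with probability $1-o_N(1)$ the sampled columns of $\mathbf L$ have rank $r$ and leverage scores at most $(1+o_N(1))b/n_0\le1/\beta$. By Lemma 8 and Edmonds' theorem, the sampled inliers contain $\beta$ disjoint bases.

With probability $1-o_N(1)$, restriction to $R_0$ is also injective on $\mathcal U$, and the sample has at most $(1+\eta)\rho n_0\le\theta'\beta$ outliers. Here $\theta'=\theta(1+\eta)/(1-\eta)$. Choose $\eta$ so that $(\theta')^t<\delta$.

For every $R\supseteq R_0$, the restriction of $\mathcal U$ is then rich. It is the only rich subspace, because one of any $\beta$ disjoint bases is free of outliers. Each chosen basis contains an outlier with probability at most $\theta'$. So some candidate equals $\mathcal U$ with probability greater than $1-\delta$.

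All candidates restrict bijectively onto the same subspace on $R_0$. Two distinct candidates can therefore be separated by one more row, and Step 3 selects $\mathcal U$. At most $rtN_1+o_N(N_1)$ entries are read.

*Lower bound.* Let $B=N_2/b$. Form a matrix $\mathbf D_0$ without outliers from $r-1$ groups of $\lfloor(1+\theta)B\rfloor$ equal columns and one group containing the rest. Since $\mu_v\ge2$, the last group has at least $B$ columns. For the group vectors, fix a typical draw from the distribution in Section IV.

Fix $0<p<\theta/(1+\theta)$, a row $i$, and one of the first $r-1$ groups $g$. Negate entry $i$ in each column of $g$ independently with probability $1-p$. With probability $1-o_N(1)$, at least $B$ columns change and at most $\theta B$ do not. The result then satisfies Data Model 1 with a different subspace, and the unchanged columns of $g$ are its outliers.

Run the algorithm on $\mathbf D_0$. Let $\mathcal S$ be the event of success, and let $X$ count the reads in row $i$ of group $g$. The modified matrix produces the same run with conditional probability $p^X$, and on $\mathcal S$ that run is wrong for it. By Jensen's inequality,
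$$\delta+o_N(1)\ge\mathbb E[1_{\mathcal S}\,p^X]\ge\mathbb P(\mathcal S)\,p^{\mathbb EX/\mathbb P(\mathcal S)} .$$
The right side increases with $\mathbb P(\mathcal S)$, which is at least $1-\delta-o_N(1)$. Hence
$$\mathbb EX\ge(1-\delta)\frac{\log((1-\delta)/\delta)}{\log(1/p)}-o_N(1).$$
Sum over the $(r-1)N_1$ pairs $(g,i)$, and let $p\uparrow\theta/(1+\theta)$. ∎
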